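# Core-Sets That Remain Core-Sets for Minimum Enclosing Balls in High Dimensions

Claude

*Autonomous unpublished manuscript*

Every finite point set has an $\epsilon$-core-set of size $\lceil 1/\epsilon\rceil$ for the minimum enclosing ball (MEB) problem, but inserting further input points can destroy the core-set property. We ask whether the points can always be ordered so that every prefix, from length $O(1/\epsilon)$ on, is an $\epsilon$-core-set. We prove that, when the dimension is unrestricted, they cannot. There are inputs on which every ordering has a prefix of length $\epsilon^{-10/9}/\mathrm{polylog}(1/\epsilon)$ or more that is not an $\epsilon$-core-set; the upper bound remains $O(1/\epsilon^2)$. We obtain tight bounds for two related questions. A core-set that survives the insertion of any $m\ge1$ input points has worst-case size $\Theta(\min\{\sqrt m/\epsilon,\,1/\epsilon^2\})$, and exact furthest-point insertion can lose the core-set property as late as iteration $\Theta(1/\epsilon^2)$.

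Categories and Subject Descriptors: F.2.2 [**Analysis of algorithms and problem complexity**]: Nonnumerical Algorithms and Problems

General Terms: Theory

Additional Key Words and Phrases: Minimum enclosing ball, core-sets, incremental algorithms, lower bounds

## 1. INTRODUCTION

We study how a core-set for the *minimum enclosing ball* problem behaves as it grows. The algorithm of Kumar, Mitchell and Yıldırım [10] builds a subset of the input one point at a time. Their analysis [10, proof of Theorem 2] asserts that a subset which has become a core-set of some accuracy keeps that accuracy, because its radius can only increase. However, the center also moves, and it can move away from points that were covered. Their $O(1/\epsilon)$ bound is correct (see also [2]), but this assertion is not.

The asserted property would be useful. One could sort a data set once and then use any sufficiently long prefix, or interrupt a cutting plane method at any late iteration, without another pass to check the result. This raises the following question: *Can some order of insertion, chosen with full knowledge of the input and unlimited computation, reach an $\epsilon$-core-set within $O(1/\epsilon)$ points and never lose the property afterwards?*

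In this paper, we show that the answer is no, by a polynomial factor. Let $N(\epsilon)$ be the least integer such that every finite point set, in any dimension, has an ordering in which all prefixes of length at least $N(\epsilon)$ are $\epsilon$-core-sets. Earlier results place $N(\epsilon)$ between $\Omega(1/\epsilon)$ and $O(1/\epsilon^2)$. We prove (Theorem 1) that
$$N(\epsilon)=\Omega\big(\epsilon^{-10/9}/\log^{26}(1/\epsilon)\big).$$
We do not determine the exact exponent. We do determine the cost, up to constants, when the insertions are chosen by an adversary (Theorem 2) or by the exact furthest-point rule (Theorem 3).

*Preliminaries.* The input $S$ is a finite set of at least two points in a Euclidean space of unrestricted dimension. For nonempty $X\subseteq S$, let $c(X)$ and $r(X)$ be the center and radius of $\mathrm{MEB}(X)$, and let
$$\mathrm{err}(X)=\max_{p\in S}\frac{\|p-c(X)\|}{r(X)}-1,$$
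with $\mathrm{err}(X)=\infty$ for a singleton. As in [10], $X$ is an *$\epsilon$-core-set* if $\mathrm{err}(X)\le\epsilon$. We call it *$m$-stable* if every $Y$ with $X\subseteq Y\subseteq S$ and $|Y\setminus X|\le m$ is an $\epsilon$-core-set. We assume throughout that $\epsilon$ is below a suitable absolute constant.

*Related work.* Core-sets of size $O(1/\epsilon^2)$ are due to Bădoiu, Har-Peled and Indyk [4]. The size was reduced to $O(1/\epsilon)$ in [2; 10], and to the optimal $\lceil1/\epsilon\rceil$ by Bădoiu and Clarkson [3]. Their regular simplex gives the only earlier lower bound on $N(\epsilon)$ known to us. Clarkson [6] relates these algorithms to the Frank–Wolfe method. Such analyses show that *some* early iterate is a core-set, and our upper bounds in Section 5 use their radius-increase argument.

If only the radius is to be approximated, supersets cause no difficulty. Brandenberg and König [5] discuss the distinction and call the core-sets used here *center-conform*.

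For $k$-center clustering, the ordering of Gonzalez [8] makes every prefix a 2-approximation. Kozma [9] recently showed that no incremental solution improves this factor, even with unlimited computation. Our question is similar in spirit, but the price of incrementality here is unbounded. Lower bounds for streaming MEB [1; 7] concern limited memory and unknown future points, neither of which is an issue in our setting.

*Outline of paper.* Section 2 converts systems of linear inequalities into point sets. Section 3 describes the system behind Theorem 1, and Section 4 analyzes it. Section 5 treats adversarial and furthest-point insertions.

## 2. MINIMUM-NORM FORMULATION

Let $\mathcal A$ be a finite set of affine functions $f(w)=\langle p_f,w\rangle-\beta_f$ on a Euclidean space $H$. We regard them as constraints $f\ge0$ and assume that they are jointly feasible. For $A\subseteq\mathcal A$, let $w_A$ be the point of least norm that satisfies the constraints in $A$, and let
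$$\mathrm{viol}(A)=\max\big\{0,\ \max_{f\in\mathcal A}(-f(w_A))\big\}.$$
The optimality conditions give multipliers $\lambda_f\ge0$ with $w_A=\sum_f\lambda_fp_f$, where $\lambda_f>0$ only if $f\in A$ and $f(w_A)=0$.

Connections between such problems and the MEB problem are well known [6; 11]. We need a version that controls every subset at once.

**Lemma 1.** *Let $G,R\ge1$, and let $\|w^\circ\|\le R$. Suppose that $\|p_f\|\le G$, $|\beta_f|\le R^2$ and $f(w^\circ)\ge1/4$ for all $f\in\mathcal A$. Then there is a set $S$, consisting of two "poles" and one point $P_f$ for each constraint, such that the following hold for every nonempty $X\subseteq S$, with $A=\{f:P_f\in X\}$.*

*(a) If $X$ omits a pole, then $\mathrm{err}(X)=\Omega((GR)^{-2})$.*

*(b) If $X$ contains both poles, then $\mathrm{err}(X)=\Theta((GR)^{-2}\,\mathrm{viol}(A))$. Moreover, $\|P_f-c(X)\|^2-r(X)^2$ is a fixed positive multiple of $-f(w_A)$.*

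*(c) The point of $S$ furthest from any given point of $S$ is a pole.*

Proof. Put $\kappa=1/(2G)$, $\theta=\kappa/(40R^2)$ and $\Gamma=\kappa\theta/4$. Then $\Gamma=\Theta((GR)^{-2})$ and $\theta^2R^2=\Gamma/10$. Let $e$ be a unit vector orthogonal to $H$. The poles are $\pm e$, and
$$P_f=\kappa p_f+\eta_fe,\qquad \eta_f=\sqrt{1+2\kappa\theta\beta_f-\kappa^2\|p_f\|^2}\in[0.85,\,1.01].$$
Distinct constraints give distinct points. For $w\in H$,
$$\|P_f-\theta w\|^2=1+\theta^2\|w\|^2-2\kappa\theta f(w).\tag{1}$$

Consider the center $\theta w^\circ\pm(\Gamma/4)e$. Its squared distance to $\pm e$ is at most $\Gamma/10+(1-\Gamma/4)^2$. By (1), its squared distance to each $P_f$ is at most $1-1.9\Gamma+\eta_f\Gamma/2+\Gamma^2/16$. Both quantities are at most $1-\Gamma/4$. Hence
$$r(X)^2\le1-\Gamma/4\quad\text{if $X$ omits a pole.}\tag{2}$$
Some pole is at distance at least 1 from $c(X)$, so (a) follows.

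If $X$ contains both poles, then $r(X)\ge1$. By (2), deleting either pole changes the ball, so both lie on its boundary and $c(X)\in H$. By (1), the ball through the poles with center $\theta w$ contains $P_f$ exactly when $f(w)\ge0$. Thus $c(X)=\theta w_A$, and
$$(1+\mathrm{err}(X))^2=1+2\kappa\theta\,\mathrm{viol}(A)/r(X)^2.$$
Since $\|w_A\|\le R$ and $\|P_f\|\le1.01$, we have $1\le r(X)^2\le2$ and $\mathrm{err}(X)\le1$. Together with (1), this proves (b).

Finally, distances within $S\setminus\{-e\}$ are at most $1.1$, while distances from these points to $-e$ are at least $1.85$. By (2), only $e$ is at distance 2 or more from $-e$. This proves (c). □

We also use a standard sensitivity estimate.

**Lemma 2.** *Let $w=w_A$ and $w'=w_{A\cup\{f\}}$, and let $\lambda'_f$ be the multiplier of $f$ at $w'$. Then $\|w'-w\|^2\le-\lambda'_ff(w)$.*

Proof. We have $\langle w',w'-w\rangle=-\sum_g\lambda'_g\,g(w)\le-\lambda'_ff(w)$ and $\langle w,w'-w\rangle=\sum_g\lambda_g\,g(w')\ge0$. Subtracting gives the claim. □

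## 3. THE CONSTRUCTION

Let $q$ be a large power of two, and set
$$b=q^3,\quad n=q^4,\quad L=b^2=q^6,\quad D=\log_2L,\quad W=D^3,\quad\delta=W^{-3}.$$
In Sections 3 and 4, asymptotic notation refers to $q\to\infty$ and is uniform in all other quantities.

Let $J$ be the set of multiples of $4b$ in $[0.6n,0.7n]$, so that $|J|=\Theta(q)$ and $|J|\le q$. Each $j\in J$ is a *block*. It has $b$ *checkpoints* $i\in I_j=\{j-b/2+1,\dots,j+b/2\}$ and $L$ *layers* $\ell\in\{1,\dots,L\}$.

The letter $Q$ ranges over the $2L-1$ dyadic intervals of $\{1,\dots,L\}$. Each $\ell$ lies in $D+1$ of them. Fix a partition $\mathcal Q(\ell)$ of $\{1,\dots,\ell-1\}$ into at most $D$ dyadic intervals.

---

**Construction 1**

*Variables.* The space $H$ has coordinates $s_1,\dots,s_n$, $Z$, $t_{j\ell}$, $v_{jQ}$, $y_{j\ell i}$ and $z_{j\ell i}$ (with $i\in I_j$), subject to $\sum_iz_{j\ell i}=0$ for every $j,\ell$. We abbreviate
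$$x=\sum_is_i,\qquad M=\frac1n\sum_ii\,s_i,\qquad\varphi_i=1-s_i+s_{i+1},$$
$$u=\frac{D^2(n-x)}{q^5},\qquad a_j=\frac{x^2-(x-j)^2}{2L}+b-Z.$$
All of these are affine functions on $H$.

*Norm.*
$$\|w\|^2=W^3\Big(\sum s_i^2+x^2+100M^2+bZ^2\Big)+W^2\Big(\sum t_{j\ell}^2+\sum z_{j\ell i}^2\Big)+W\sum v_{jQ}^2+\sum y_{j\ell i}^2.$$

*Constraints.* The following functions are required to be nonnegative.

| Name | Function |
|---|---|
| lower and upper stop | $x-n/2$ and $3n/4-x$ |
| lower and upper walls | $s_i$ and $1-s_i$ |
| caps | $1-a_j$ |
| keys | $z_{j\ell i}+(t_{j\ell}-a_j)/b-(-1)^iu$ |
| flags | $v_{jQ}+t_{j\ell}-1$, for $\ell\in Q$ |
| gates | $y_{j\ell i}-z_{j\ell i}+t_{j\ell}+5\sum_{Q\in\mathcal Q(\ell)}v_{jQ}+5\varphi_i-3/4$ |

---

A layer is *complete* in $A$ if all $b$ of its keys belong to $A$. Since $b$ is even,
$$\text{the key functions of layer }(j,\ell)\text{ sum to }t_{j\ell}-a_j.\tag{3}$$

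One should think of $x$ as a position that is pushed from $n/2$ to $3n/4$ as keys are inserted. While $x$ is near block $j$, no layer of that block can be completed, because its last missing key would be badly violated. Yet the gates force the first incomplete layer to receive key $i$ by the time $x$ passes checkpoint $i$. Hence all $L$ layers must be complete before $x$ crosses the block. This requires so many keys that they push $x$ to the end too soon. The flags switch off the gates of later layers, so that the gates cannot combine to disturb the rest of the system.

We check the hypotheses of Lemma 1. The linear part of each constraint is a combination of $O(D)$ of the forms that are squared in the norm, with coefficients $O(1)$. By the Cauchy–Schwarz inequality, we may take $G=O(\sqrt D)$.

Let $w^\circ$ have $s_i=5/8$, $Z=2b$, $v_{jQ}=2$, and all other coordinates zero. There, $a_j\le q^2-b$ and $u=o(1)$, so every constraint has value at least $1/4$. Also $\|w^\circ\|^2=O(W^3q^9)$ and $|\beta_f|\le n$. Thus Lemma 1 applies with
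$$(GR)^2=O(D^{10}q^9).\tag{4}$$

The resulting point sets give our main result.

**Theorem 1.** *For every sufficiently small $\epsilon>0$ there is a set of $O(\epsilon^{-10/9})$ points, in dimension $O(\epsilon^{-10/9})$, such that every ordering of the set has a prefix of length $\Omega(\epsilon^{-10/9}/\log^{26}(1/\epsilon))$ that is not an $\epsilon$-core-set.*

## 4. ANALYSIS OF THE CONSTRUCTION

Call $A\subseteq\mathcal A$ *good* if $\mathrm{viol}(A)\le\delta$. In Lemmas 3–8, $A$ is good and all variables are evaluated at $w_A$. Every constraint then holds to within $\delta$, whether or not it belongs to $A$. In particular,
$$\tfrac n2-\delta\le x\le\tfrac{3n}4+\delta,\qquad-\delta\le s_i\le1+\delta,\qquad a_j\le1+\delta,\qquad\tfrac{D^2}{5q}\le u\le\tfrac{D^2}q.$$

We first write out the optimality conditions. Differentiation in $y_{j\ell i}$ shows that this variable equals the multiplier of its gate, so it is nonnegative. Denote the multipliers of the caps, keys and flags by $\pi_j$, $\mu_{j\ell i}$ and $\nu_{jQ\ell}$. Let $\omega_i$ be the multiplier of the lower wall at $i$ minus that of the upper wall, and define $\chi$ in the same way for the stops. Put
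$$\bar\mu_{j\ell}=\frac1b\sum_i\mu_{j\ell i},\qquad Y_{j\ell}=\sum_iy_{j\ell i},\qquad\Pi_j=\pi_j+\sum_\ell\bar\mu_{j\ell},\qquad\Lambda=\sum_{j,\ell,i}(-1)^i\mu_{j\ell i}.$$
Let $\gamma_i=\sum_\ell y_{j\ell i}$ if $i\in I_j$, and $\gamma_i=0$ if $i$ is not a checkpoint. The remaining conditions are
$$Wv_{jQ}=\sum_{\ell\in Q}\nu_{jQ\ell}+5\sum_{\ell:\,Q\in\mathcal Q(\ell)}Y_{j\ell},\tag{5}$$
$$W^2t_{j\ell}=\bar\mu_{j\ell}+\sum_{Q\ni\ell}\nu_{jQ\ell}+Y_{j\ell},\tag{6}$$
$$W^2z_{j\ell i}=\mu_{j\ell i}-\bar\mu_{j\ell}-y_{j\ell i}+Y_{j\ell}/b,\tag{7}$$
$$W^3bZ=\sum_j\Pi_j,\tag{8}$$
$$W^3(s_i+x+100Mi/n)=F+\omega_i+5(\gamma_{i-1}-\gamma_i),\tag{9}$$
where
$$F=\chi+\frac{D^2\Lambda}{q^5}-\frac1L\sum_jj\,\Pi_j.\tag{10}$$
The averages appear in (7) because the $z$-variables of a layer sum to zero. By (5) and (6), all $v_{jQ}$ and $t_{j\ell}$ are nonnegative. We drop the indices $j,\ell$ when they are fixed.

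Our first lemma shows that each block has at most one layer with active gates.

**Lemma 3.** *All $y_{j\ell i}\le1$ and all $z_{j\ell i}\le W^{-2}$. If $y_{j\ell i}>0$, then $\varphi_i<1/5$, and $\ell$ is the least index with $t_{j\ell}\le4/5$. In particular, $\gamma_i\le1$.*

Proof. Fix a layer. If $\mu_i>0$, then key $i$ is tight, so $z_i\le u+2/b\le2u$. Otherwise we use (7). Thus
$$z_i\le2u\ \text{ if }\mu_i>0,\qquad z_i\le\frac Y{bW^2}\ \text{ if }\mu_i=0.\tag{11}$$
If $y_i>0$, then its gate is tight:
$$y_i+t+5\sum_{Q\in\mathcal Q(\ell)}v_Q+5\varphi_i=z_i+\tfrac34.\tag{12}$$
Let $y^*=\max_iy_i$. Since $\varphi_i\ge-2\delta$, we get $y^*\le3/4+10\delta+2u+y^*/W^2$. Hence $y^*\le1$, and (11) gives $z_i\le W^{-2}$.

If $y_i>0$, then (12) now gives $t<4/5$, $\varphi_i<1/5$, and $v_Q<0.16$ for all $Q\in\mathcal Q(\ell)$. Each $\ell'<\ell$ lies in one of these intervals, so its flag gives $t_{j\ell'}\ge1-\delta-0.16>4/5$. □

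Next, we show that the variables $s_i$ are filled from left to right.

**Lemma 4.** *For some index $i^*$, we have $s=(1,\dots,1,s_{i^*},0,\dots,0)$. Moreover:*

*(a) at most one of all the variables $y_{j\ell i}$ is nonzero;*

*(b) $\varphi_i\le1/100$ whenever $|x-i|\le1/100$;*

*(c) $W^3n\le F\le100W^3n$, and $|\omega_i|=O(W^3(1+|i-x|))$.*

Proof. We have $nM-nx/2=\sum_i(i-n/2)s_i\ge-n^2/8-\delta n^2$, so $M\ge n/10$. Also $M\le n$. Thus $\sigma=100M/n$ lies in $[10,100]$. Define $\xi$ by $F=W^3(x+\sigma\xi)$. By (9) and Lemma 3,
$$\big|\,\omega_i-W^3(s_i+\sigma(i-\xi))\,\big|\le5.$$
If $i\ge\xi+1/2$, then $\omega_i>0$, and so $s_i=0$. If $i\le\xi-1/2$, then $\omega_i<0$, and so $s_i=1$. At most one index falls in neither case, which gives the stated form of $s$. The bounds on $x$ force $1\le\xi\le n$, and therefore $|x-\xi|\le2$. This proves (c).

The differences $s_i-s_{i+1}$ vanish except at $i^*-1$ and $i^*$, where they sum to 1. So at most one $i$ has $\varphi_i<1/5$, and (a) follows from Lemma 3.

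Finally, $x=i^*-1+s_{i^*}$. If $|x-i|\le1/100$, then either $i=i^*-1$ and $\varphi_i=x-i$, or $i=i^*$ and $\varphi_i=i-x$. This proves (b). □

The next lemma locates the tight cap and bounds the multipliers of the caps, keys and flags.

**Lemma 5.** *(a) We have $\sum_j\Pi_j\le2W^3L$, and $a_j\ge-q^2$ for all $j\in J$. If $|x-j|\le b$ for some $j\in J$, then $a_j=1$ and no cap is violated.*

*(b) Every layer satisfies $t\le\bar\mu/W^2+o(1)\le2$. The multipliers of all keys, flags and gates are at most $2W^2$.*

Proof. We first claim that every layer satisfies
$$\bar\mu\le W^2(\max\{a_j,0\}+2u).\tag{13}$$
If $t\le a_j$, this follows from (6). Otherwise, by (3), some key $i$ has value at least $(t-a_j)/b>0$. For this key, $\mu_i=0$ and $z_i\ge-u$. Then (7) and Lemma 4(a) give $\bar\mu\le W^2u+1/b$, which proves (13).

Along $J$, the sequence $a_j$ has second difference $-16$ and is at most $1+\delta$. Hence at most two of its terms are positive. Summing (13) gives
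$$\sum_{j,\ell}\bar\mu_{j\ell}\le W^2L(4+2D^2)=o(W^3L).$$
On the other hand, $a_j\le2$ and $|x-j|\le x$ imply $Z\ge b-2$, so $\sum_j\Pi_j\ge W^3L/2$ by (8). Therefore some cap $j'$ has a positive multiplier, and $a_{j'}=1$.

It follows that $Z\le b+n^2/L\le2b$, so $\sum_j\Pi_j\le2W^3L$. It also follows that
$$a_j=1+\frac{(x-j')^2-(x-j)^2}{2L}\ge-q^2.$$
If $|x-j|\le b$ and $j'\ne j$, this formula gives $a_j\ge5$, which is impossible. So $j'=j$, and the same formula shows that all other caps are satisfied. This proves (a).

If $\nu_{jQ\ell}>0$, then $v_{jQ}=1-t_{j\ell}\le1$, and (5) gives $\nu_{jQ\ell}\le W$. By (6), $t\le\bar\mu/W^2+(D+2)/W$, which is at most 2 by (13). Finally, (7), (13) and Lemma 3 give $\mu_i\le\bar\mu+2\le2W^2$. □

We can now describe a block while $x$ is near it.

**Lemma 6.** *Suppose that $j\in J$ and $|x-j|\le b$.*

*(a) No layer of block $j$ lacks exactly one key.*

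*(b) If $\ell$ is the first incomplete layer of block $j$, and $i\in I_j$ satisfies $|x-i|\le1/100$, then key $(j,\ell,i)$ belongs to $A$.*

Proof. By Lemma 5, $a_j=1$. Suppose that key $i$ of some layer is missing. Its value is at least $-\delta$, so $z_i\ge-\delta-u-1/b\ge-2\delta$. Since $\mu_i=0$, (7) gives $\bar\mu+y_i\le1/b+2\delta W^2=o(1)$. With Lemma 5(b), we obtain
$$t=o(1),\qquad y_i-z_i\le o(1).\tag{14}$$

By (3), the keys of this layer sum to $-1+o(1)$. Those in $A$ are nonnegative, so a single missing key would have value below $-\delta$. This proves (a).

For (b), every $\ell'<\ell$ is complete, so $t_{j\ell'}\ge1$ by (3). Let $Q\in\mathcal Q(\ell)$. If a flag of $Q$ has a positive multiplier, then $v_Q=1-t_{j\ell'}\le0$ for some $\ell'\in Q$. Otherwise, (5) and Lemma 4(a) give $v_Q\le5/W$. Hence $\sum_{Q\in\mathcal Q(\ell)}v_Q\le5D/W=o(1)$.

If key $(j,\ell,i)$ were missing, then (14) and Lemma 4(b) would bound the value of gate $(j,\ell,i)$ by $5/100-3/4+o(1)$. This contradicts the assumption that $A$ is good. □

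The following lemma shows that a single insertion cannot carry $x$ far past a checkpoint.

**Lemma 7.** *Suppose that $A\cup\{f\}$ is also good, and let $x'$ be its position. Then $|x'-x|=o(b)$. If $|x-j|\le b$ for some $j\in J$, then $|x'-x|=o(1)$.*

Proof. Put $\Delta=|x'-x|$. We may assume that $\Delta>0$. By Lemma 2, $f$ is then violated at $w_A$, its new multiplier $\lambda'_f$ is positive, and
$$W^3\Delta^2\le\delta\lambda'_f.$$
We consider each type of constraint.

- If $f$ is a stop, it is tight at $x'$, so $\Delta\le\delta$.
- If $f$ is a key, flag or gate, then $\Delta=o(1)$ by Lemma 5(b).
- If $f$ is a wall, its index is the index $i^*$ of $A$, and $|i^*-x|\le2$. Lemma 4(c) gives $\Delta^2=O(\delta(1+\Delta))$, so $\Delta=o(1)$.
- If $f$ is a cap, Lemma 5(a) gives $\Delta^2\le2\delta L=o(b^2)$. By the same lemma, this case cannot occur when $|x-j|\le b$. □

It remains to find the position when there are few keys and when all keys are present.

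**Lemma 8.** *If $|A|\le q^{10}/D^4$, then $x=n/2$. If $A$ contains every key, then $x=3n/4$.*

Proof. The signs $(-1)^i$ sum to zero in each layer. So (7) and Lemma 4(a) give
$$\Big|\Lambda-W^2\sum_{j,\ell,i}(-1)^iz_{j\ell i}\Big|\le1.$$

By (11), the positive $z$-variables sum to at most $2u|A|+W^{-2}$. The negative ones have the same total absolute value. Thus $\Lambda\le4W^2u|A|+3$. If $|A|\le q^{10}/D^4$, then
$$D^2\Lambda/q^5\le4W^2n+o(1)<F.$$
By (10), $\chi>0$, so the lower stop is tight.

Now suppose that $A$ contains every key. For even $i$, Lemma 5 gives
$$z_i\ge u-(t-a_j)/b\ge u-(2+q^2)/q^3\ge u/2.$$
In each layer, therefore, $\sum_i(-1)^iz_i=2\sum_{i\text{ even}}z_i\ge bu/2$. There are $|J|L=\Theta(q^7)$ layers, so $\Lambda=\Omega(W^2D^2q^9)$ and
$$D^2\Lambda/q^5=\Omega(W^2D^4n)=\Omega(DW^3n).$$
Both $F$ and $\sum_jj\,\Pi_j/L$ are $O(W^3n)$, by Lemmas 4 and 5. By (10), $\chi<0$, so the upper stop is tight. □

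These lemmas yield the main result.

Proof of Theorem 1. Let $S$ be the point set obtained from Construction 1. Its size and dimension are $O(q^{10})$. By Lemma 1 and (4), there is an absolute constant $c_0>0$ with the following property. If $\epsilon<c_0q^{-9}D^{-19}$, then every $\epsilon$-core-set contains both poles and corresponds to a good set of constraints.

Choose the largest power of two $q$ that satisfies this inequality, and put
$$k_0=\lfloor q^{10}/D^4\rfloor=\Omega\big(\epsilon^{-10/9}/\log^{26}(1/\epsilon)\big).$$
There are $\Theta(q^{10})$ keys, so $k_0<|S|$.

Suppose that, in some ordering, all prefixes of length $k\ge k_0$ are $\epsilon$-core-sets. Let $A_k$ be the corresponding good sets, and let $x_k$ be their positions. By Lemma 8, $x_{k_0}=n/2$ and $x_{|S|}=3n/4$. Let $k^*$ be the first index with $x_{k^*}>0.72n$. By Lemma 7, $x_{k^*}<0.73n$.

Fix a block $j$. Let $k''\le k^*$ be the first index with $x_{k''}>j+3b/4$, and let $k'$ be the last earlier index with $x_{k'}<j-3b/4$. By Lemma 7, $|x_k-j|\le b$ throughout $[k',k'']$, and hence every step in this interval has length $o(1)$. Each checkpoint of block $j$ is therefore within $1/100$ of $x_k$ for some $k\in[k',k'']$.

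Suppose that block $j$ has an incomplete layer in $A_{k'}$, and let $\ell$ be the first one. Keys arrive one at a time, so Lemma 6(a) shows that $\ell$ is still incomplete in $A_{k''}$. It is thus the first incomplete layer throughout the interval. But then Lemma 6(b) puts each of its keys in $A_{k''}$, a contradiction.

Consequently $A_{k^*}$ contains every key of every block. Lemma 8 gives $x_{k^*}=3n/4$, contradicting $x_{k^*}<0.73n$. □

*Remark 1:* Theorem 1 applies to every method that inserts one point per iteration and never discards points, however the points are selected. Once such a method reaches $\mathrm{MEB}(S)$, the unused points can be appended without changing the ball.

*Remark 2:* In terms of rates, no choice of orderings guarantees error $O(k^{-\alpha})$ at every prefix length $k$, uniformly over all inputs and dimensions, for any $\alpha>9/10$.

## 5. ADVERSARIAL AND FURTHEST-POINT INSERTIONS

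By *exact furthest-point insertion* we mean Algorithm 1 of [10] with its subproblems solved exactly, continued until it finds $\mathrm{MEB}(S)$. The initial set $X_0$ consists of a point $p$ furthest from an arbitrary input point, together with a point furthest from $p$. The set $X_{k+1}$ is obtained by inserting a point furthest from $c(X_k)$.

**Theorem 2.** *For $m\ge1$, every finite point set has an $m$-stable $\epsilon$-core-set of size $O(\min\{\sqrt m/\epsilon,\,1/\epsilon^2\})$. In sufficiently high dimension, this is optimal up to an absolute constant.*

**Theorem 3.** *Under exact furthest-point insertion, only $O(1/\epsilon)$ of the sets $X_k$ fail to be $\epsilon$-core-sets, and each of these has $k=O(1/\epsilon^2)$. There are inputs in dimension $O(1/\epsilon^2)$ for which $X_0$ is an $\epsilon$-core-set but some $X_k$ with $k=\Omega(1/\epsilon^2)$ is not.*

For the upper bounds, we scale so that $r(S)=1$, which gives $r(X_0)\ge1/2$. We use [10, Lemma 3]: for $\epsilon\in(0,1)$, inserting a point at distance more than $(1+\epsilon/3)r(X)$ from $c(X)$ multiplies the radius by at least $1+\epsilon^2/33$. In particular,
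$$\text{if }X\supseteq X_0\text{ and }\mathrm{err}(X)\ge\epsilon,\text{ inserting a furthest point raises }r(X)\text{ by at least }\epsilon^2/66.\tag{15}$$
Put $g_k=1-r(X_k)$. Since $\mathrm{err}(X_k)\ge g_k$, we have $g_{k+1}\le g_k-g_k^2/66$, and hence $g_k\le66/k$.

Proof of Theorem 2. Start with $X=X_k$, or with the final set if the insertions end earlier. While $X$ is not $m$-stable, choose a superset $Y$ that witnesses this, and replace $X$ by $Y$ together with a point furthest from $c(Y)$. By (15), there are at most $66^2/(k\epsilon^2)$ rounds, each adding at most $m+1$ points. Taking $k=\lceil\sqrt m/\epsilon\rceil$ gives size $O(\sqrt m/\epsilon)$. Taking $k>66^2/\epsilon^2$ allows no rounds at all.

For the lower bound, we may decrease $m$ so that $1\le m\le1/(25\epsilon^2)$. Let $e_0,\dots,e_m$ be orthonormal, and consider the unit vectors
$$e_1,\ \dots,\ e_m,\qquad p=\frac1{\sqrt2}\Big(e_0-\frac1{\sqrt m}\sum_{i=1}^me_i\Big).$$
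Let $S$ consist of more than $\sqrt m/\epsilon$ copies of this configuration, in mutually orthogonal subspaces. The Gram matrix of $S$ has least eigenvalue $1-1/\sqrt2>1/4$.

For a set $X$ of unit vectors, $c(X)$ is the point of least norm in the convex hull of $X$, and $r(X)^2=1-\|c(X)\|^2$. Thus $\|c(X)\|^2\ge1/(4k)$ whenever $|X|=k$.

Suppose that $X$ is $m$-stable and $k\le\sqrt m/\epsilon$. Then $X$ misses some copy entirely. Add the vectors $e_1,\dots,e_m$ of that copy to obtain $Y$. By orthogonality,
$$c(Y)=(1-\theta)c(X)+\frac\theta m\sum_{i=1}^me_i,\qquad\theta=\frac{\|c(X)\|^2}{\|c(X)\|^2+1/m}\ge\frac m{m+4k}.$$
Since $Y$ is an $\epsilon$-core-set, the point $p$ of that copy satisfies
$$3\epsilon\ge\|p-c(Y)\|^2-r(Y)^2\ge-2\langle p,c(Y)\rangle\ge\frac{\sqrt{2m}}{m+4k}.$$
Using $m\le\sqrt m/(5\epsilon)$, we conclude that $k\ge\sqrt m/(15\epsilon)$. □

Proof of Theorem 3. By (15), at most $66^2/(k\epsilon^2)$ failures occur from iteration $k$ on. Taking $k=\lceil1/\epsilon\rceil$, and then $k>66^2/\epsilon^2$, proves the two upper bounds.

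For the example, apply Lemma 1 in $\mathbb R^{K+2}$ to the constraints
$$w_i-1\ \ (1\le i\le K),\qquad w_{K+1}/\sqrt K-1/2,\qquad w_{K+2}-w_{K+1}.$$
We take $w^\circ=(2,\dots,2,\sqrt K,2\sqrt K)$, $G=\sqrt2$ and $R=3\sqrt K$. By Lemma 1(c), $X_0$ consists of the poles, so $\mathrm{err}(X_0)=O(1/K)$.

By Lemma 1(b), each iteration inserts a most violated constraint. The first $K$ iterations insert the constraints $w_i-1$. The next one forces $w_{K+1}=\sqrt K/2$, which violates the last constraint by $\sqrt K/2$. Hence $\mathrm{err}(X_{K+1})=\Omega(1/\sqrt K)$. Taking $K=\lfloor c_1/\epsilon^2\rfloor$, for a small absolute constant $c_1>0$, completes the proof. □

## 6. OPEN PROBLEMS

Our results leave several questions unresolved.

(1) What is the order of growth of $N(\epsilon)$? We do not know whether $N(\epsilon)=O(\epsilon^{-2+\alpha})$ for some $\alpha>0$. By Theorems 2 and 3, neither stability against all insertions nor the furthest-point rule can give such a bound.

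(2) The construction in Theorem 2 searches over subsets of up to $m$ points. Can an $m$-stable core-set of size $O(\sqrt m/\epsilon)$ be found in time polynomial in the input size, $m$ and $1/\epsilon$?
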